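# On Best-and-Worst Targeting in Multi-Treatment Experiments: Only Three Arms Survive

Claude

*Autonomous unpublished manuscript*

## Abstract

The allocation that maximizes the power of the chi-square homogeneity test uses only the best and the worst of $K$ treatments. We ask how many arms a response-adaptive design keeps in play when it tracks this target and the treatments are equal, or differ by $O(n^{-1/2})$. The answer is three, whatever $K$. For a broad family of randomized designs with any sublinear amount of forced exploration, at most three arms receive a non-vanishing share of the patients. For the three rebalancing rules studied by Yagouti, Degenne and Kaufmann, with $o(\sqrt n)$ forced exploration and any $\alpha\in[0.4,1]$, exactly three do. As a consequence, no test of level $\gamma$ has local power above $\gamma+3(1-\gamma)/K$ against a single deviating treatment, however large its local effect. The usual Gaussian and chi-square calibrations also fail.

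## 1 Introduction

Many response-adaptive randomization (RAR) procedures steer the allocation proportions towards an estimated optimal target. Their theory covers the doubly adaptive biased coin (Hu and Zhang, 2004), ERADE (Hu, Zhang and He, 2009) and its multi-arm extensions (Alkhnefr, Hu and Zhai, 2025; Zhang, 2026). Yagouti, Degenne and Kaufmann (2026), hereafter YDK, unify several such rules as $\alpha$-Rebalancing Targeting Strategies and add forced exploration to handle targets with zero coordinates.

Their main sparse example is the allocation of Tymofyeyev, Rosenberger and Hu (2007), which maximizes the non-centrality of the homogeneity test by using only the best and the worst arms. The original proposal allows a positive lower bound on every proportion, whereas YDK track the target without one. In their four-armed simulations, the nominal 5% test has a type I error between 0.3% and 2.2%. It is also less powerful than under uniform sampling (their Table 4 and Figure 4).

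This target is discontinuous at the null hypothesis, which is where the level and the local power of a test are determined. There, it asks for two arms at any given time, yet every arm can become the empirical best or worst. *How many arms does the trial end up using?*

Diffusion limits for nearly equal arms were developed by Fan and Glynn (2021) and Kuang and Wager (2024), and Kalvit and Zeevi (2021) exhibit random limiting proportions for Thompson sampling. The general theory of van den Akker, Werker and Zhou (2026) requires a continuous limiting sampling rule and a well-posed limiting equation. Our rules are discontinuous, and their limit is singular at time zero. The closest probabilistic work is by Ichiba and Karatzas (2022), who study three ranked particles of which only the leader and the laggard diffuse. Jacka, Warren and Windridge (2011) study the opposite rule, which runs the middle one of three diffusions. Both papers treat three particles. Here there are $K$, and each slows down as it is sampled.

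**Contributions.** We prove that at most three arms keep a non-vanishing share (Theorem 4.1). For the rules of YDK, including the value $\alpha=0.4$ used in their experiments, exactly three do (Theorem 4.2). We deduce a ceiling on the local power of every test (Theorem 5.1). We also show that sampling all arms infinitely often does not justify the usual calibrations (Proposition 5.3).

**Outline.** Section 2 gives the model and Section 3 the designs. Section 4 states the main results and sketches their proofs, and Section 5 treats hypothesis testing. Full proofs are in the appendices.

## 2 Model, Notation, and Assumptions

**Arms.** There are $K\ge3$ arms with independent Bernoulli responses of means $\theta_1,\dots,\theta_K$. After $n$ patients, arm $k$ has $N_{n,k}$ patients and $S_{n,k}$ successes. We use the estimator of YDK,
$$\hat\theta_{n,k}=\frac{S_{n,k}+\theta_0}{N_{n,k}+1},\qquad \theta_0\in(0,1).$$
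Given the history $\mathcal F_n$, the next patient receives arm $k$ with probability $p_{n+1,k}$. Unless stated otherwise, we work under the null hypothesis $\theta_1=\dots=\theta_K=\theta\in(0,1)$.

**Target.** An arm is *best* (*worst*) if its estimate is maximal (minimal), and *extreme* in either case. Let $\sigma_+$ and $\sigma_-$ be the values of $\sqrt{\hat\theta(1-\hat\theta)}$ at the best and worst arms. The plug-in Tymofyeyev target $\hat\rho_n$ splits the mass $\sigma_+/(\sigma_++\sigma_-)$ equally among the best arms, and the rest equally among the worst. It is uniform if all estimates coincide.

**Notation.** We write $N_{n,(1)}\ge\dots\ge N_{n,(K)}$ for the ordered counts and $J_n$ for the set of the three most sampled arms, with ties broken arbitrarily. With $\sigma^2=\theta(1-\theta)$, let
$$x_{n,k}=(\hat\theta_{n,k}-\theta)/\sigma,\qquad w_{n,k}=N_{n,k}+1,\qquad Z_{n,k}=w_{n,k}\,x_{n,k}.$$
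Sampling arm $k$ adds to $Z_{n,k}$ a centered variable $\eta$ of variance one, with $|\eta|\le1/\sigma$.

## 3 Extremal Designs

**Definition 3.1.** Let $\alpha\in(0,1]$, and let $h\ge0$ satisfy $h(n)\to\infty$ and $h(n)=o(n)$. A RAR procedure is *$\alpha$-extremal* if it obeys the following rules.

- If $\min_kN_{n,k}\le h(n)$, the step is *forced* and goes to a least sampled arm.
- Otherwise the step is *free*. Then $p_{n+1,k}\ge\alpha\hat\rho_{n,k}$ for all $k$, and $p_{n+1,k}=0$ whenever $\hat\rho_{n,k}=0$.

With forced exploration, the three rules considered by YDK are $\alpha$-extremal. We describe their free steps using the deficits $d_k=\hat\rho_{n,k}-N_{n,k}/n$.

**Example 3.1 (Distance).** Here $p_{n+1,k}=\alpha\hat\rho_{n,k}+(1-\alpha)d_k^+/\sum_jd_j^+$, and $p_{n+1}=\hat\rho_n$ if all deficits vanish.

**Example 3.2 (ERADE 2025; Alkhnefr, Hu and Zhai, 2025).** Start from $\hat\rho_n$ and multiply the coordinates with $d_k<0$ by $\alpha$. Share the removed mass equally among the coordinates with $d_k>0$.

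**Example 3.3 (Interpolated D-Tracking; after Garivier and Kaufmann, 2016).** Here $p_{n+1,k}=\alpha\hat\rho_{n,k}+(1-\alpha)\mathbf 1\{k=k^\star\}$, where $k^\star$ has the largest deficit.

In any $\alpha$-extremal design, at most $K(1+\max_{s\le n}h(s))=o(n)$ of the first $n$ steps are forced. Hence $\min_kN_{n,k}\to\infty$, since otherwise all late steps would be forced. Therefore, almost surely,
$$x_n\to0\qquad\text{and}\qquad \sigma_+/(\sigma_++\sigma_-)\to1/2. \tag{1}$$

## 4 Asymptotic Analysis of Extremal Designs

### 4.1 Main Asymptotic Results

**Theorem 4.1 (At most three arms).** *For $K\ge4$ and every $\alpha$-extremal design, $N_{n,(4)}/n\to0$ in probability.*

**Theorem 4.2 (At least three arms).** *Let $K\ge3$, and consider any of Examples 3.1–3.3 with $h(n)=o(\sqrt n)$ and*
$$\alpha(2-\alpha)>2/\pi. \tag{2}$$
*Then $n/N_{n,(3)}=O_p(1)$.*

Condition (2) reads $\alpha>0.397\ldots$, so it covers the range $[0.4,0.7]$ recommended by Hu, Zhang and He (2009).

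**Corollary 4.3.** *Under the assumptions of Theorem 4.2, $\mathbb P(J_{\lfloor\varepsilon n\rfloor}=J_n)\to1$ for every $\varepsilon\in(0,1)$.*

Indeed, for $K\geq4$ we have $N_{\lfloor\varepsilon n\rfloor,(3)}>N_{n,(4)}$ with probability tending to one. The design thus settles on a three-armed trial after a negligible fraction of the patients.

### 4.2 Proof Sketch

Only extreme estimates move, so the intermediate ones are squeezed together. An intermediate arm is sampled again only when an extreme arm reaches it. In the diffusion limit, such contacts between arms $i$ and $j$ are measured by a local time $L_{ij}$. The key to Theorem 4.1 is a pathwise inequality for any four arms:
$$L_{14}\le L_{12}+L_{13}+\text{an initial gap}.$$
The right-hand side stays bounded in mean over the whole future, however arm 4 behaves. A change of measure on arm 4 then shows that the least sampled of the four has a fixed chance of never doubling its sample size. Reaching a positive share from zero would take infinitely many doublings. The effect resembles monopoly in strongly reinforced urns (Davis, 1990).

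For Theorem 4.2, suppose that two arms hold almost all the patients and the others hold $m\ll n$. We count excursions of the gap between the two large arms on the scale $\sqrt n$, and excursions of the small arms outside that gap on the scale $\sqrt m$. The first kind advances $\log n$, and the second advances $\log m$ by at least as much in law. Under (2), an approximate submartingale shows that the second kind is more frequent, so $m/n$ recovers. The submartingale is built from $\operatorname{Re}z^{1+\delta}$ with $\delta\asymp\sqrt{m/n}$, in the spirit of the wedge functions of Varadhan and Williams (1985).

## 5 Hypothesis Testing with Extremal Designs

In this section $K\ge4$ and the design is $\alpha$-extremal. Let $\Delta\in\mathbb R^K$ have $r$ non-zero coordinates. Denote by $\bar{\mathbb P}_n$ the law of the trial when the means $\theta+\Delta_k/\sqrt n$ are assigned to the arms in uniformly random order.

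**Theorem 5.1 (Power ceiling).** *Let $b_r=\binom{K-3}{r}\big/\binom Kr$.*

1. *The results of Section 4.1 remain true under $\bar{\mathbb P}_n$. The $\bar{\mathbb P}_n$-probability that $J_n$ contains no deviating arm tends to $b_r$.*
2. *Every sequence of tests $\varphi_n$ with $\limsup_n\mathbb E\varphi_n\le\gamma$ under the null satisfies*
$$\limsup_n\bar{\mathbb E}_n\varphi_n\le1-(1-\gamma)b_r .$$

If the design and the test treat the arms symmetrically, the bound holds for each fixed order. For $r=1$ and $\gamma=0.05$, it equals $0.7625$, $0.525$ and $0.335$ for $K=4$, $6$ and $10$. Under uniform sampling, the limiting power of the Pearson test tends to one as the local effect grows.

**Remark 5.2.** A linear floor removes the ceiling. If all arms receive at least $Bn$ patients, with $B>0$, all estimation errors are $O_p(n^{-1/2})$ with constants independent of $\Delta$. A test based on the range of the estimates then detects large local effects.

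Let $\tilde\theta_n=\sum_kN_{n,k}\hat\theta_{n,k}/n$. The Pearson statistic is
$$\mathcal X_n=\sum_k\frac{N_{n,k}(\hat\theta_{n,k}-\tilde\theta_n)^2}{\tilde\theta_n(1-\tilde\theta_n)}.$$

**Proposition 5.3 (Calibration).** *Under the null, along a set of integers of density one,*
$$\max_{k\notin J_n}\sqrt{N_{n,k}}\,|\hat\theta_{n,k}-\theta|\to0\quad\text{in probability.}$$
*Moreover,*
$$\limsup_n\frac1n\sum_{s\le n}\mathbb P(\mathcal X_s>K-1)\le\frac{3K^2}{\alpha2^K}+2K^2e^{-(K-1)/12}.$$

For every $K\ge4$, the first statement rules out the componentwise central limit theorem of YDK (Lemma 4.5 and Corollary 5.3) for this target. For large $K$, the second rules out the $\chi^2_{K-1}$ limit of their Lemma 6.1: the averaged size of the nominal 5% test is exponentially small in $K$. Those statements therefore need an assumption beyond $N_{n,k}\to\infty$. Nothing here contradicts their theorems for smooth positive targets.

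## 6 Conclusion

Near the null hypothesis, tracking the power-optimal allocation turns a $K$-armed trial into a three-armed one. The three arms are chosen before a local signal can influence the choice, and neither sublinear forced exploration nor a different test repairs the loss of power.

Our results are asymptotic and give no rate for the decay of $N_{n,(4)}/n$. We have not identified a limit law for the three surviving shares. We also leave open whether the third arm survives when (2) fails.

## Appendix A. Supporting Proofs for Theorem 4.1

Besides Tanaka's formula, we use two facts about a continuous semimartingale $V$ (Revuz and Yor, 1999, Chapter VI). First, $\int\mathbf 1\{V=0\}\,d\langle V\rangle=0$. Second, if $V\ge0$, then
$$2\int\mathbf 1\{V=0\}\,dV=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int\mathbf 1\{V<\varepsilon\}\,d\langle V\rangle\ \ge0. \tag{3}$$

### A.1 Limit Points

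**Lemma A.1.** *The processes $t\mapsto(N_{\lfloor nt\rfloor}/n,\,Z_{\lfloor nt\rfloor}/\sqrt n)$ on $[0,\infty)$ are tight. Every limit point $(T,Z)$ is continuous. Call $k$ active when $T_k>0$, and then put $X_k=Z_k/T_k$. In the filtration of $(T,Z)$:*

- (a) *The $Z_k$ are martingales started at $0$, with $\langle Z_k,Z_l\rangle=\mathbf 1\{k=l\}\,T_k$.*
- (b) *$\sum_kT_k(t)=t$ and $0\le\dot T_k\le1-\alpha/2$.*
- (c) *$dT_k$ does not charge the times at which $X_i<X_k<X_j$ for some active $i,j$.*

*Proof.* The $Z_{n,k}$ are martingales with bounded increments, and $Z_{n,k}Z_{n,l}-\mathbf 1\{k=l\}N_{n,k}$ are martingales. This gives tightness, continuity of the limits, uniform moment bounds and (a).

At free steps, (1) gives $p_{n+1,k}\le1-\alpha(1-\hat\rho_{n,k})\le1-\alpha/2+o(1)$. Since $o(n)$ steps are forced, the martingale law of large numbers yields (b).

For (c), use Skorokhod's representation. The strict inequalities persist on a small time interval for all large $n$. On that interval arm $k$ receives only forced steps. ∎

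For an active arm, Itô's formula gives
$$dX_k=\frac{dZ_k}{T_k}-X_k\frac{dT_k}{T_k}. \tag{4}$$

### A.2 An Inequality Between Local Times

Take four arms, labelled $1,\dots,4$, that are active at a stopping time $\tau$. Let $s_k$ equal $+1$ if $X_k$ is strictly the largest of the four, $-1$ if it is strictly the smallest, and $0$ otherwise. Put $W_k=\int_\tau^\cdot s_k\,dX_k$. Let $L_{ij}$ be the local time at zero of $X_i-X_j$ accumulated since $\tau$.

**Lemma A.2.** *At all times after $\tau$,*
$$|X_i-X_j|=|X_i-X_j|(\tau)+W_i+W_j+L_{ij}\qquad(i\ne j), \tag{5}$$
$$L_{14}\le L_{12}+L_{13}+4\max_{k\le4}|X_k(\tau)|. \tag{6}$$

*Proof.* Since $d\langle X_i-X_j\rangle=dT_i/T_i^2+dT_j/T_j^2$, the measure $dT_i$ does not charge $\{X_i=X_j\}$. By (c), it follows that $s_i=\operatorname{sgn}(X_i-X_j)=\pm1$ for $dT_i$-almost every time. Tanaka's formula and (4) give (5). We prove (6) in three steps.

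**Step 1: $dL_{14}$ does not charge the times at which all active arms are tied.** This is an analogue of the boundary property of Reiman and Williams (1988). The active set changes at most $K$ times, so we may work on a compact interval on which it is a fixed set $\mathcal A$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal A}$ onto the vectors of sum zero, and let $\varrho=\|\Pi X\|$.

The covariance rate of $\Pi X$ is $\sum_k\dot T_kT_k^{-2}(\Pi e_k)(\Pi e_k)^\top$. By (b), at least two of the $\dot T_k$ exceed $\alpha/(2K)$. Any two of the vectors $\Pi e_k$ are linearly independent. So, after localization, the second largest eigenvalue is at least some $c>0$.

In Itô's formula for $(\varrho^2+\varepsilon)^{1/2}$, the second-order term is therefore at least $\frac c2\int(\varrho^2+\varepsilon)^{-1/2}dt$. The other terms stay bounded in probability as $\varepsilon\to0$, so $\int dt/\varrho<\infty$. Hence $\{\varrho=0\}$ is Lebesgue-null and $\varepsilon^{-1}\int\mathbf 1\{\varrho<\varepsilon\}dt\to0$. By (3), $\int\mathbf 1\{\varrho=0\}d\varrho=0$.

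The semimartingale $V=2\varrho-|X_1-X_4|$ lies between $(2-\sqrt2)\varrho$ and $2\varrho$. By (3) and (5),
$$0\le\int\mathbf 1\{\varrho=0\}\,dV=-\int\mathbf 1\{\varrho=0\}\,dL_{14}.$$

**Step 2: for $j\in\{2,3\}$, $dL_{14}\le dL_{1j}$ on $\{X_1=X_4=X_j\}$.** Consider the open set of times at which some active arm is strictly below these three. There, by (c), each of the three moves only when it is the largest, so $dW_i=dX_i$ for $i\in\{1,4,j\}$. By (5),
$$d(X_1\wedge X_4-X_1\wedge X_j)=\tfrac12(dL_{1j}-dL_{14}).$$
A continuous function of finite variation puts no mass on its zero set. So $dL_{14}=dL_{1j}$ at the triple ties in this open set. The case of an active arm strictly above is symmetric, and Step 1 covers the remaining times.

**Step 3: the other ties.** Let $\Gamma$ be the gap between the second and third largest of $X_1,\dots,X_4$. Near a time at which $\Gamma>0$, the top pair $\{i,j\}$ and the bottom pair $\{k,l\}$ are fixed, and
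$$2\Gamma=|X_i-X_k|+|X_j-X_l|-|X_i-X_j|-|X_k-X_l|.$$
When we substitute (5), the terms $W$ cancel, leaving $2\,d\Gamma=-dL_{ij}-dL_{kl}$. So $\Gamma$ is non-increasing, and
$$\int\mathbf 1\{\Gamma>0\}\,dL_{14}\le2\Gamma(\tau)\le4\max_{k\le4}|X_k(\tau)|.$$

Finally, suppose that $\Gamma=0$ and $X_1=X_4\notin\{X_2,X_3\}$. Then arms 1 and 4 lie strictly between arms 2 and 3. They are locally frozen by (c), so $L_{14}$ is locally constant. Adding the cases gives (6). ∎

### A.3 Proof of Theorem 4.1

Let $\tau_\varepsilon$ be the first time at which $\min_{k\le4}T_k=\varepsilon$.

**Lemma A.3.** *For every $a>0$ there is $c>0$ such that, for all $\varepsilon>0$,*
$$\mathbb P(\tau_{2\varepsilon}=\infty\mid\mathcal F_{\tau_\varepsilon})\ge c\quad\text{on}\quad\Big\{\tau_\varepsilon<\infty,\ \max_{k\le4}|X_k(\tau_\varepsilon)|\le a/\sqrt\varepsilon\Big\}.$$

*Proof.* Properties (a)–(c) are invariant under Brownian scaling, so take $\varepsilon=1$. Condition on $\mathcal F_\tau$, where $\tau=\tau_1$, and relabel the arms so that $T_4(\tau)=1$. Let $\tau'\le\tau_2$ be the first time at which $T_4=2$.

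For $\mu>0$, let $\mathbb Q$ have as density the stochastic exponential of $-\mu\int_\tau^{\tau'}s_4\,dZ_4$. This density has second moment at most $e^{\mu^2}$. By orthogonality, $Z_1,Z_2,Z_3$ remain martingales under $\mathbb Q$.

We have $-s_4X_4\le|X_1|$. Girsanov's theorem and (4) therefore give, on $\{\tau'<\infty\}$,
$$W_4(\tau')\le M(\tau')-\mu\log2+\sup|X_1|.$$
Here $M$ is a $\mathbb Q$-martingale with bracket at most one, and suprema are over $[\tau,\infty)$. Inserting (5) into (6), we obtain on the same event
$$\mu\log2\le6a+\sup|M|+3\sum_{k\le3}\big(\sup|X_k|+\sup|W_k|\big). \tag{7}$$

For $k\le3$, each of $X_k-X_k(\tau)$ and $W_k$ is a $\mathbb Q$-martingale with bracket at most one, plus a term of total variation at most $\int_\tau^\infty|Z_k|T_k^{-2}dT_k$. Write $Z_k-Z_k(\tau)$ as a time-changed Brownian motion under $\mathbb Q$. The mean of this integral is then at most $a+\int_1^\infty u^{-3/2}du=a+2$.

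So the $\mathbb Q$-mean of the right-hand side of (7) is bounded independently of $\mu$. For $\mu=\mu(a)$ large, Markov's inequality gives $\mathbb Q(\tau'=\infty)\ge1/2$. By Cauchy–Schwarz, $\mathbb P(\tau'=\infty)\ge e^{-\mu^2}/4$. ∎

Fix $\varepsilon_0>0$ and put $\varepsilon_j=2^{-j}\varepsilon_0$. Call $j\geq1$ *good* if the event of Lemma A.3 holds for $\varepsilon_j$. Apply the lemma successively for $j=j_0,j_0-1,\dots,1$. The probability that $\tau_{\varepsilon_0}<\infty$ and at least $l$ of these indices are good is at most $(1-c)^l$. Hence, almost surely on $\{\tau_{\varepsilon_0}<\infty\}$, only finitely many indices are good.

On the other hand, $Z_k=B_k\circ T_k$ for a Brownian motion $B_k$. Time inversion and Doob's inequality give
$$\mathbb P\Big(\sup_{u\ge\varepsilon}|B_k(u)|/u>a/\sqrt\varepsilon\Big)\le a^{-2}.$$
So $\mathbb P(\tau_{\varepsilon_0}<\infty,\ j\text{ not good})\le4/a^2$ for every $j$, and Fatou's lemma gives $\mathbb P(\tau_{\varepsilon_0}<\infty)\le4/a^2$.

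Let $a\to\infty$ and then $\varepsilon_0\to0$. In every limit point, almost surely no four arms are active. Thus $N_{n,(4)}/n\to0$ in probability. ∎

## Appendix B. Supporting Proofs for Theorem 4.2

By (2), we can fix $\kappa>1$ and $\beta\in(0,1)$ such that
$$2\kappa^2<\pi\beta\,\alpha(2-\alpha). \tag{8}$$
Fix also an integer $r$ and $c\in(0,1/6)$ with $\kappa/(1+\kappa/r)>1+6c$.

Let $m_s$ be the sum of $w_{s,k}$ over the $K-2$ least sampled arms. It is non-decreasing in $s$. Call a time $s$ *$\varepsilon$-regular* if
$$\max_k|x_{s,k}|\le\varepsilon,\qquad\max_kN_{s,k}\le(\tfrac12+\varepsilon)s,\qquad\min_kN_{s,k}\ge1/\varepsilon.$$
Almost surely, all large times are $\varepsilon$-regular. Only the middle condition needs an argument. By (1), an arm whose share exceeds $(1+\varepsilon)/2$ at a late time has a negative deficit, so it is drawn with probability at most $1/2+o(1)$. It suffices to apply the martingale law of large numbers from the last time its share was below that level.

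**Lemma B.1.** *For all $a,q>0$, there are an integer $\Lambda\ge2$ and $\varepsilon>0$ with the following property. Suppose that $m_t\le\varepsilon t$ and $\|Z_t\|\le a\sqrt t$. Then, with conditional probability at least $1-q$ given $\mathcal F_t$, either $m_{\Lambda t}\ge\Lambda^{1+c}m_t$ or some time in $[t,\Lambda t]$ is not $\varepsilon$-regular.*

We prove this lemma in B.1–B.3 and deduce the theorem in B.4.

### B.1 Setting and Occupation Bounds

We may assume that $t$ is regular, and we write $m=m_t$. The two most sampled arms at time $t$ are *major* and labelled $1,2$. The others are *minor*.

We will choose $\Lambda$ large, then $b$ large, then $\lambda\in(0,1)$ small, and finally $\varepsilon$. The symbols $o$ and $o_p$ refer to $\varepsilon\to0$, uniformly in $t$ and in the history. In particular $m\to\infty$ and $m=o(t)$. Constants in $O(\cdot)$ may depend on $a,\Lambda,b$, but not on $\lambda$.

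Let $\tau$ be the first $s\ge t$ at which
$$s=\Lambda t,\quad\text{or}\quad\|Z_s\|\ge b\sqrt t,\quad\text{or}\quad m_s\ge\Lambda^{1+c}m,\quad\text{or}\quad s\text{ is not regular}.$$
Up to $\tau$, there are $O(m)$ minor steps. Each major arm $i$ has $(1/2+o(1))s$ patients and satisfies $x_i=O(t^{-1/2})$. Forced steps are minor, and they number $o(\sqrt t)$.

Let $R$ be a large constant, depending only on $\theta,\alpha,\beta,\kappa$, which is fixed in the proof of Lemma B.3. A time is:

- *inner* if every minor $x_k$ lies between $x_1$ and $x_2$, at distance more than $2R/t$ from both;
- *outer* if $\sum_{k\ge3}w_k\operatorname{dist}(x_k,[x_1\wedge x_2,\,x_1\vee x_2])>R$;
- a *border* time otherwise.

**Lemma B.2.** *Before $\tau$, the expected number of border times is $o(\sqrt t)$, and the expected number of non-inner times is $o(t)$.*

*Proof.* For $k$ minor and $i$ major, put $V_{ki}=Z_k-w_kx_i$. Sampling $k$ changes it by $\eta-x_i$, and sampling $i$ changes it by $-w_k(\eta-x_i)/(w_i+1)$. On $[t,\tau]$, its increment is thus the sum of three terms:
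$$\sum_{\text{steps on }k}\eta,\qquad\text{a martingale of variance }O(m^2/t),\qquad\text{a drift of total variation }O(m/\sqrt t). \tag{9}$$

Call a step a *contact* if it samples a minor arm $k$ while $|V_{ki}|\le R$ for some major $i$. The function $v\mapsto\sqrt{1+v^2}$ is convex and 1-Lipschitz, and strongly convex on bounded sets. Applying it to $V_{ki}$ and using (9) shows that the expected number of contacts is $O(\sqrt m)$.

Consider a border time. If a minor arm is extreme, a free step is a contact with probability at least $\alpha/(3K)$. Otherwise some minor arm is within $2R/t$ of a major one, say the best. Each failure on that major arm lowers its $x$ by an amount of order $1/t$. After $O(1)$ consecutive such failures, a minor arm is extreme and sampling it is a contact.

So, with probability bounded below, a border time is followed within $O(1)$ steps by a contact, a forced step or $\tau$. This proves the first claim. At an outer time a minor arm is sampled with probability at least $\alpha/(3K)$, so there are $O(m)$ outer times in expectation. ∎

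### B.2 An Approximate Submartingale

Consider a time $s\leq\tau$ and frozen parameters $\bar t\in[t,s]$ and $\bar m\in[m,m_s]$. Define $\delta=o(1)$ by
$$\tfrac\pi2\beta\delta=\kappa\sqrt{\bar m/\bar t}.$$
Put $u_k=\bar t\,x_k/2$ and $\omega_k=2w_k/\bar t$. The sum $\omega=\sum_{k\ge3}\omega_k$ satisfies $2\bar m/\bar t\le\omega=O(\delta^2)$. Let
$$D=u_1-u_2,\qquad Y=\frac12\sum_{k\ge3}\omega_k\big(|u_k-u_1|+|u_k-u_2|\big)=\frac12\sum_{k,i}|V_{ki}|.$$
The process $Y$ does not depend on $\bar t$ or $\bar m$. It has bounded increments, and it is $o(\sqrt m)$ at inner times.

With $z=Y+\mathrm i\beta D$, define
$$G(Y,D)=\operatorname{Re}z^{1+\delta},\qquad\psi_k=\beta^\delta\omega_k|D|^{\delta-1}\big[(u_1-u_k)(u_k-u_2)\big]^+,$$
where $\psi_k=0$ if $D=0$. Our test function is
$$g=\bar t^{\,-\delta/2}\Big(G-\sum_{k\ge3}\psi_k\Big).$$

On bounded subsets of the right half-plane, $v^{1+\delta}=v+\delta v\log v+O(\delta^2)$. Moreover $\operatorname{Re}(v\log v)=-\frac\pi2|\operatorname{Im}v|+o(1)$ as $\operatorname{Re}v\to0$. The $\psi_k$ contribute $O(\delta^2\sqrt t)$ to $g$. Taking $v=z/\sqrt{\bar t}$, we get, whenever $Y\le2\sqrt{\bar m}$,
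$$\frac g{\sqrt{\bar m}}=\frac Y{\sqrt{\bar m}}-\kappa\frac{|D|}{\sqrt{\bar t}}+o(1). \tag{10}$$

**Lemma B.3.** *Suppose that $s<\tau$ and $Y_s\le\sqrt{\bar m}$. Let $\bar p$ be the conditional probability that the next step is minor. Then*
$$\mathbb E[g_{s+1}-g_s\mid\mathcal F_s]\ge-O(\delta/\sqrt t)-O(\bar p/\sqrt t)-O(\delta)\,\mathbf 1\{s\text{ is a border time}\}.$$

*Proof.* For $Y\ge0$ and small $\delta$, differentiation gives
$$G_Y\ge|\beta D|^\delta,\qquad G_{DD}=-\beta^2G_{YY},\qquad\delta\,|G_{YD}|\le G_{YY}. \tag{11}$$
The last inequality uses $\operatorname{Re}z^{\delta-1}\ge|z|^{\delta-1}\sin(\pi\delta/2)$. Since $|z|=O(\sqrt t)$, we also have $\bar t^{-\delta/2}G_Y=O(1)$ and $\bar t^{-\delta/2}G_D=O(\delta)$. So $g$ is $O(\delta)$-Lipschitz in $u_1$ and $u_2$.

As a function of one coordinate $u_j$, $g$ has kinks only where a minor coordinate meets a major one. At such a meeting the slope of $G$ increases by $\omega_kG_Y$, and that of $\psi_k$ by $\omega_k|\beta D|^\delta$. By (11), all kinks of $g$ are convex.

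A step on a major arm $i$ changes $u_i$ by at most $2/\sigma$. This change has mean $O(t^{-1/2})$ and second moment $(1+o(1))(\bar t/s)^2$. Its expected first-order effect on $g$ is $O(\delta/\sqrt t)$. In what follows, constants in $O(1/R)$ depend only on $\theta$.

*Forced steps and border times.* A major step changes $g$ by $O(\delta)$. For a step on a minor arm $k$, first increase $w_k$ by one with $Z_k$ fixed. Each of $Y$ and $\psi_k/|\beta D|^\delta$ changes by at most $2(|x_1|\vee|x_2|)$, so $g$ changes by $O(t^{-1/2})$. Then add $\eta$ to $Z_k$. The function $g$ is convex in $Z_k$, because $G_{YY}\ge0$, $\psi_k$ is concave on its support, and the kinks are convex. Jensen's inequality gives the bound.

*Free steps at inner times.* Only major arms are sampled. Their probabilities satisfy $p_1+p_2=1$ and $p_1p_2\ge\alpha(2-\alpha)/4-o(1)$. Say $u_1>u_2$, and put $A_k=u_1-u_k>R$ and $B_k=u_k-u_2>R$. Here $Y=\omega D/2$, so
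$$G=-\mu D^{1+\delta},\qquad\mu=-\operatorname{Re}(\omega/2+\mathrm i\beta)^{1+\delta}=(1+o(1))\tfrac\pi2\beta\delta.$$
Therefore
$$\frac{\partial^2g}{\partial u_1^2}=\bar t^{\,-\delta/2}D^{\delta-1}\Big[-\mu\delta(1+\delta)+\beta^\delta(1-\delta)\sum_{k\ge3}\omega_k\frac{B_k(2B_k+\delta A_k)}{D^2}\Big].$$
The same formula holds for $u_2$ with $A_k$ and $B_k$ exchanged. During the step, $A_k$, $B_k$ and $D$ change by factors $1+O(1/R)$. By Cauchy–Schwarz, $p_1B_k^2+p_2A_k^2\ge p_1p_2D^2$. The expected second-order term is thus at least a positive multiple of
$$\big(1-O(1/R)-o(1)\big)\,2p_1p_2\,\omega-\tfrac\pi2\beta\delta^2\ \ge\ \frac{\bar m}{\bar t}\Big[\alpha(2-\alpha)-\frac{2\kappa^2}{\pi\beta}-O(1/R)-o(1)\Big].$$
By (8), this is positive for $R$ large.

*Free steps at outer times.* We first check that $\bar p\ge1/2-o(1)$. Either all best arms or all worst arms are minor. Their targets sum to $1/2+o(1)$, and each has deficit $d_k=\hat\rho_k-o(1)\ge1/(3K)$. In Examples 3.1 and 3.2, each of them therefore has $p_k\ge\hat\rho_k-o(1)$. In Example 3.3, $k^\star$ is minor, since the deficits of the major arms are at most $o(1)$.

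Next, $G_{YY}$ is a positive harmonic function of $z$ in the right half-plane, and $Y>R$. By Harnack's inequality, it changes by a factor $1+O(1/R)$ over a bounded displacement.

Suppose that a minor arm $k$ is sampled, say a best one. Then $Y$ becomes $Y^*+y$, where $Y^*=Y+\eta-(x_1+x_2)/2$ and $y\ge0$. The term $\psi_k$ was zero, and it stays zero unless the arm lands between the major arms. In that case, in terms of the new values, $y=\omega_k(u_1\vee u_2-u_k)$ and $\psi_k\le|\beta D|^\delta y$. By (11), the increment of $G-\psi_k$ is therefore always at least $G(Y^*,D)-G(Y,D)$. This lower bound has mean at least
$$-O(t^{-1/2})\,G_Y+\tfrac12\big(1-O(1/R)\big)G_{YY}.$$

Suppose instead that a major arm $i$ is sampled. We have $|\partial Y/\partial u_i|\le\omega/2=O(\delta^2)$. Between the kinks, which are convex, each $\psi_k$ is concave in $u_i$ by the computation above. By (11), the second derivative of $G-\sum_k\psi_k$ in $u_i$ is at least $-(\beta^2+o(1))G_{YY}$.

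Altogether, the second-order terms contribute at least
$$\tfrac12\,\bar t^{\,-\delta/2}G_{YY}\big[\bar p-\beta^2(1-\bar p)-O(1/R)-o(1)\big].$$
This is positive for $R$ large, because $\beta<1$. ∎

### B.3 Proof of Lemma B.1

**Step 1: rounds.** Let $\tilde D=Z_1-Z_2$. After $\tau$, continue it with independent copies of $\eta$, and call all times inner. Its increments have conditional variance one at all but $o(t)$ steps. So $v\mapsto\tilde D_{\lfloor tv\rfloor}/\sqrt t$, $v\ge1$, is asymptotically a Brownian motion started in $[-2a,2a]$.

We define successive *rounds* $[s_i,s_i']$, starting from time $t$.

- To reach $s_i$, wait until $|\tilde D|\le1/\sigma$, and then until the time is inner.
- To reach $s_i'$, wait until $|\tilde D|\ge\lambda\sqrt{s_i}$, and then until the time is inner.

By Lemma B.2, all waits for an inner time last $o_p(t)$. Hence $\tilde D$ moves by $o_p(\sqrt t)$ during them.

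In round $i$, set $\bar t=s_i$, and initially $\bar m=m_{s_i}$. A *departure* occurs when $Y\ge\lambda\sqrt{\bar m}$. The next inner time is its *return*, at which we reset $\bar m$ to the current $m_s$. Every return occurs within the round. Let $\nu_i$ be the number of departures in the round, capped at $r$, and set $\nu_i=r$ if $\tau\le s_i'$.

**Step 2: a round contains more than one departure on average.** Suppose that $s_i<\tau$. A *stretch* runs from $s_i$, or from a return, until the next departure, $s_i'$ or $\tau$, whichever comes first. Let $\Sigma$ be the sum of the increments of $g/\sqrt{\bar m}$ over the first $r$ stretches, or over all of them if there are fewer.

By optional stopping applied to $\tilde D^2$, the conditional mean length of the round is at most $\lambda^2s_i+o_p(t)$. Since $\delta/\sqrt{\bar m}=O(t^{-1/2})$, Lemmas B.2 and B.3 give
$$\mathbb E[\Sigma\mid\mathcal F_{s_i}]\ge-O(\lambda^2)-o_p(1).$$

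We bound $\Sigma$ from above using (10). The terms in $Y$ add up to at most $\lambda\nu_i+o(1)$. Since $D_s=(s_i/s)\tilde D_s+o(\sqrt t)$, the terms in $D$ telescope up to $o_p(1)$, and their initial value is $o_p(1)$. They contribute at most $o_p(1)$ in all cases. On $\{\nu_i<r\}$ the last stretch ends at $s_i'$, and they contribute $-\kappa\lambda s_i/s_i'+o_p(1)$.

All these quantities are bounded, so we may take conditional expectations. Dividing by $\lambda$, we obtain
$$\mathbb E[\nu_i\mid\mathcal F_{s_i}]\ge\kappa\,\mathbb P(\nu_i<r\mid\mathcal F_{s_i})-O(\lambda)-o_p(1).$$
By Markov's inequality, the probability on the right is at least $1-\mathbb E[\nu_i\mid\mathcal F_{s_i}]/r$. For small $\lambda$, the choice of $r$ and $c$ then gives
$$\mathbb E[\nu_i\mid\mathcal F_{s_i}]\ge1+6c-o_p(1). \tag{12}$$
This also holds when $s_i\ge\tau$, since $r>1+6c$.

**Step 3: comparison of the two clocks.** For a standard Brownian motion, let $H$ be the hitting time of $1$. Let $H'$ be an independent copy of the exit time from $[-1,1]$. Since $\mathbb P(H>v)\sim\sqrt{2/(\pi v)}$, the variable $\Xi=\log(1+\lambda^2H)$ satisfies $\mathbb E\Xi\asymp\lambda$ and $\mathbb E\Xi^2\asymp\lambda$, with absolute constants. Put $I=\log\Lambda/\mathbb E\Xi$, which stays fixed as $\varepsilon\to0$.

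For small $\lambda$, each of the next three statements fails with probability at most $C/\log\Lambda+o(1)$. The constant $C$ depends only on $a,c,r$.

*(i) The first $i_0=\lfloor(1-c)I\rfloor$ rounds end before $\Lambda t$.* The variables $\log(s_{i+1}/s_i)$ converge jointly to independent copies of $\log(1+\lambda^2H+\lambda^2H')$. These have mean at most $\mathbb E\Xi+\lambda^2$ and variance of order $\lambda$. Also, $\mathbb P(s_1>\Lambda^{c/2}t)\le C\Lambda^{-c/4}+o(1)$. The claim follows from Chebyshev's inequality.

*(ii) $\sum_{i\le i_0}\nu_i\ge(1+3c)I$.* We have $(1+6c)(1-c)\ge1+4c$. The claim follows from (12) and Chebyshev's inequality for martingale differences bounded by $r$.

*(iii) Fewer than $(1+3c)I$ returns occur before $\tau$.* Between a departure and its return, $Y$ falls by at least $(\lambda-o(1))\sqrt{\bar m}$. By convexity, each increment of $Y$ is at least $\frac12\sum_{k,i}\operatorname{sgn}(V_{ki})\,\Delta V_{ki}$. By (9), up to a uniform error $o_p(\sqrt m)$, the partial sums of these lower bounds form a martingale that moves only at minor steps. Its increments are bounded and have conditional variance at most one.

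By the martingale invariance principle, the number of minor steps needed for the fall is asymptotically at least $\lambda^2\bar mH$ in conditional stochastic order. We count it as infinite if $\tau$ intervenes. Successive returns thus increase $\log\bar m$ by amounts that asymptotically dominate independent copies of $\Xi$. By Chebyshev's inequality, $\lceil(1+2c)I\rceil$ of them add more than $(1+c)\log\Lambda$, except with the stated probability. Such an increase cannot occur before $\tau$.

Statements (ii) and (iii) force $\tau\le s_{i_0}'$, and (i) then gives $\tau<\Lambda t$. By Doob's inequality, $\|Z_\tau\|\ge b\sqrt t$ has probability at most $(a^2+\Lambda)/b^2$. The two remaining causes of $\tau$ are the alternatives in Lemma B.1. Choosing $\Lambda,b,\lambda,\varepsilon$ in this order completes the proof. ∎

### B.4 Proof of Theorem 4.2

Apply Lemma B.1 with $q=c/8$ and $a^2=16/c$. Put
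$$t_j=\Lambda^j,\qquad\zeta_j=\log_\Lambda(t_j/m_{t_j}),\qquad U_j=\|Z_{t_j}\|^2/t_j,\qquad\zeta^*=\log_\Lambda(1/\varepsilon).$$
We have $\zeta_{j+1}\le\zeta_j+1$ and $\sup_j\mathbb EU_j^2<\infty$. Since $\|Z_s\|^2-s$ is a martingale, $\mathbb E[U_{j+1}\mid\mathcal F_{t_j}]\le U_j/2+1$.

Let $F_j$ indicate that the hypotheses of Lemma B.1 hold at $t_j$ and its conclusion fails. Then $\mathbb E[F_j\mid\mathcal F_{t_j}]\le q$.

Work on the event that all times from $t_{j_0}$ on are regular. Its probability tends to one as $j_0\to\infty$. If $j\ge j_0$ and $\zeta_j\ge\zeta^*$, then
$$\zeta_{j+1}-\zeta_j\le-c+2F_j+2U_j/a^2.$$
For such $j$, the process $\Psi_j=\zeta_j+4U_j/a^2$ therefore satisfies
$$\Psi_{j+1}-\Psi_j\le-c/2+\xi_{j+1}.$$
Here $\xi_{j+1}$ is $2F_j+4U_{j+1}/a^2$ minus its conditional mean. The $\xi_j$ are martingale differences bounded in $L^2$.

As in the last-passage argument of Hu, Zhang and He (2009), go back to the last index at which $\zeta<\zeta^*$, or to $j_0$ if there is none after it. This gives
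$$\zeta_j\le(\zeta^*\vee j_0)+1+\max_{i\le j}\Big[\frac{4U_i}{a^2}-\frac c4(j-i)\Big]+\max_{i\le j}\Big[\sum_{l=i+1}^j\xi_l-\frac c4(j-i)\Big].$$
The first maximum is $O_p(1)$ by Chebyshev's inequality and a union bound. The second is $O_p(1)$ by Doob's inequality on dyadic ranges of $j-i$.

Hence $t_j/m_{t_j}=O_p(1)$, and $n/m_n=O_p(1)$ by monotonicity. Since $m_n\le(K-2)(N_{n,(3)}+1)$, the theorem follows. ∎

## Appendix C. Supporting Proofs for Section 5

### C.1 Proof of Theorem 5.1

Fix an order of the means, and let $\mathcal S$ be the set of deviating arms. Let $\mathcal L_n$ be the likelihood ratio with respect to the null. Conditioning step by step gives
$$\mathbb E\mathcal L_n^2\le\big(1+\|\Delta\|_\infty^2/(\sigma^2n)\big)^n=O(1).$$
By Cauchy–Schwarz, the results of Section 4.1 transfer to $\bar{\mathbb P}_n$.

A Taylor expansion gives
$$|\log\mathcal L_n|\le C\sum_{k\in\mathcal S}\Big(\frac{|Z_{n,k}|+1}{\sqrt n}+\frac{N_{n,k}}n\Big).$$
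On $E_{\mathcal S}=\{J_n\cap\mathcal S=\emptyset\}$, every $k\in\mathcal S$ has $N_{n,k}\le N_{n,(4)}=o_p(n)$. Kolmogorov's inequality for the successive responses of arm $k$ then gives $Z_{n,k}=o_p(\sqrt n)$ on this event. By uniform integrability,
$$\mathbb E\big[|\mathcal L_n-1|\,\mathbf 1_{E_{\mathcal S}}\big]\to0.$$

Whatever $J_n$ is, the average of $\mathbf 1_{E_{\mathcal S}}$ over all orders equals $b_r$. This proves the first claim. It also gives
$$\bar{\mathbb E}_n(1-\varphi_n)\ge b_r\,\mathbb E(1-\varphi_n)-o(1),$$
which proves the second. ∎

### C.2 Proof of Proposition 5.3

Fix $\varepsilon\in(0,1)$. Let $E_s$ be the event that some arm with $N_{s,k}\le\varepsilon s$ is extreme at time $s$. By (1), a late free step samples such an arm with probability at least $\alpha/(3K)$. At most $K(\varepsilon n+1)$ steps can go to arms having at most $\varepsilon n$ patients, and $o(n)$ steps are forced. Therefore
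$$\limsup_n\frac1n\sum_{s\le n}\mathbb P(E_s)\le3K^2\varepsilon/\alpha. \tag{13}$$

Let $x_k[i]$ be the normalized estimate computed from the first $i$ responses of arm $k$, and put
$$M_s=\max_k\max_{\varepsilon s<i\le s}i\,x_k[i]^2.$$
Donsker's theorem and a dyadic decomposition of $[\varepsilon,1]$ give
$$\limsup_s\mathbb P(M_s>y)\le2K\lceil\log_2(1/\varepsilon)\rceil\,e^{-y/4}. \tag{14}$$

Outside $E_s$, an arm maximizing $|x_{s,k}|$ is extreme, so it has more than $\varepsilon s$ patients. Comparing with this arm, we get $N_{s,k}x_{s,k}^2\le M_s$ for every $k$. For $k\notin J_s$, Theorem 4.1 gives the stronger bound
$$N_{s,k}x_{s,k}^2\le M_s\,\frac{N_{s,(4)}}{\varepsilon s}=o_p(1).$$
Letting $\varepsilon\to0$ in (13), the Cesàro means of $\mathbb E[1\wedge\max_{k\notin J_s}N_{s,k}x_{s,k}^2]$ tend to zero. So this sequence tends to zero along a set of density one, which is the first claim.

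The pooled mean $\tilde\theta_s$ minimizes the weighted sum of squares and converges to $\theta$. Hence, outside $E_s$,
$$\mathcal X_s\le(1+o_p(1))\sum_kN_{s,k}x_{s,k}^2\le3M_s+o_p(1).$$
The second claim follows from (13) and (14), with $\varepsilon=2^{-K}$ and $y\uparrow(K-1)/3$. ∎
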